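# A Carleson theorem for fitting under convex losses with a nondegenerate minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is fitted by trigonometric or algebraic polynomials of growing order, by minimizing the mean of a convex cost of error $L$. We assume that $L''$ is bounded away from zero near the minimum, that $L''\le A(1+L)$, and that the node distribution satisfies Szegő's condition. We prove that the fits converge almost everywhere for every $f$ of finite mean cost. No symmetry, homogeneity or global strict convexity of $L$ is needed. Without noise, the result covers the LINEX, Huber and asymmetric quadratic losses. With suitably centred Gaussian noise, it covers every convex loss with a unique zero and $\mathcal L(u\pm1)\le B(1+\mathcal L(u))$, including the quantile loss. As an application, maximum-entropy reconstructions of a Szegő density of finite entropy converge almost everywhere.

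**M.S.C. 2020:** 42A20, 41A10, 62G08.
**Key words:** asymmetric loss, sieve approximation, almost everywhere convergence.

## 1 Introduction

When errors have costs, Granger [10] and Weiss [17] recommend evaluating and estimating a model with the loss function that describes those costs. Heike and Demetrescu [12] apply this principle to an unknown function, and ask whether the fit recovers the function as the order grows. They assume that the function has a uniformly convergent expansion, which can fail for Fourier and Chebyshev series even when it is continuous. Without that assumption it is easy to see that the mean cost tends to its minimum. Whether the fitted value at a given point tends to the true value is a much harder question.

For squared-error loss and uniformly distributed nodes, the answer is Carleson's theorem [5]; see Lacey and Thiele [14] and Fragkos and Krause [7] for later proofs. Badkov [1] and Guadalupe, Pérez, Ruiz and Varona [11] treat expansions for Jacobi-type weights. Denisov [6] shows that the analogous statement for one-sided polynomial series on the circle fails in the Szegő class. All these results concern linear projections. Under a general loss the fit is nonlinear in $f$, has no kernel representation, and may change all its coefficients when the order increases by one. For one such procedure, maximum-entropy reconstruction from moments, Borwein and Lewis [3] prove convergence in $L_1$. We know of no published almost everywhere theorem for these nonlinear fits without smoothness of $f$.

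The contribution of this paper is such a theorem, for Szegő node distributions and convex expected losses with a nondegenerate minimum and $L''\le A(1+L)$. The proof does not use Carleson's theorem, which is a special case. The true fits are compared with fits that pay a small price for every change. This device is borrowed from rate-independent evolutions [15], and replaces the Bessel-type inequalities of [14]. We also use the self-improvement idea of Gehring [9], in the comparison form of Caffarelli and Peral [4]. Where the loss degenerates, we exploit the sign of a polynomial times a Cauchy transform, a familiar tool for orthogonal polynomials (see, e.g., [2]).

## 2 The fitting problem

Functions and measures are real and $2\pi$-periodic, and integrals without a domain are over one period. For real $m\ge0$, let $\mathcal T_m$ be the space of trigonometric polynomials of degree at most $m$.

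**Assumption 1.** *The node distribution $\mu$ is a finite Borel measure whose absolutely continuous part $w\,dx$ satisfies $\int\log w\,dx>-\infty$.*

The singular part is arbitrary. The cost may depend on the location; primes on $L$ denote derivatives in $u$.

**Assumption 2.** *The Borel function $L(x,u)$ is convex in $u$, with locally Lipschitz derivative $\psi=L'$ and $L(x,0)=\psi(x,0)=0$. There are $\alpha,A,u_0>0$ such that, for all $x$ and almost all $u$,*
$$L''\le A(1+L),\qquad\text{and}\qquad L''\ge\alpha\ \text{ if }|u|\le u_0 .$$

We suppress $x$ from now on. The LINEX, Huber and asymmetric quadratic losses satisfy Assumption 2.

In the model $y_t=f(x_t)+\varepsilon_t$ of [12], one starts from a convex loss $\mathcal L\ge0$ vanishing only at $0$. The noise is centred so that $E\mathcal L(u+\varepsilon_t)$ is minimal at $u=0$, and the relevant cost is
$$L(u)=E\mathcal L(u+\varepsilon_t)-E\mathcal L(\varepsilon_t).\tag{1}$$
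Suppose that the noise has a Gaussian density $\phi$ and that $\mathcal L(u\pm1)\le B(1+\mathcal L(u))$. Then Assumption 2 holds. Indeed, $L''$ is the convolution of a nonzero positive measure with a Gaussian, so it is positive and continuous. Also $1+\mathcal L(u+v)\le Ce^{C|v|}(1+\mathcal L(u))$, whence $L''(u)=\int_{\mathbb R}\mathcal L(u+v)\phi''(v)\,dv\le A(1+L(u))$. For the quantile (lin-lin) loss, any bounded noise density that is bounded away from zero near $0$ and has a finite mean will do.

**Assumption 3.** *The function $f$ is Borel and $\mathcal E=\int L(f)\,d\mu<\infty$.*

A *fit of order $n$* is any
$$P_n\in\arg\min_{P\in\mathcal T_n}\int L(f-P)\,d\mu .$$
Fits exist by (2) below. We write $\gamma\perp\mathcal T_m$ if $\int\gamma P\,d\mu=0$ for all $P\in\mathcal T_m$. Thus $\psi(f-P_n)\perp\mathcal T_n$.

## 3 Convergence result

**Proposition 1.** *Under Assumptions 1 through 3, every sequence of fits satisfies $P_n(x)\to f(x)$ for Lebesgue almost every $x$.*

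**Proof.** The proof has eight steps. After some conventions, Steps 2 and 3 construct approximations at precision $\eta=2^{-k}$ that change about $\eta^{-2}$ times at a typical point. Steps 4 and 5 give local estimates. Steps 6 and 7 show that, at each change, consecutive precisions differ appreciably only on a proportion about $\eta^{2+\xi}$ of the points, with $\xi>0$. Step 8 sums over changes and precisions.

### Step 1. Conventions

Rescale $u$ so that $u_0=2$, and fix $\Lambda\ge1$. Constants $C$ and those implied by $\lesssim$ depend only on $\alpha,A,\Lambda$. There are three further parameters, chosen in this order: $\zeta\in(0,1/20]$, specified in Step 8; a sufficiently small $\beta>0$; and a sufficiently large $k_0$. For $k\ge k_0$ put
$$\eta=2^{-k},\qquad K=\eta^{-\zeta}.$$

Let $h(u)=\max(-1,\min(u,1))$. Assumption 2 gives
$$h^2\lesssim L,\quad |u|\lesssim\sqrt L+L,\quad|\psi|\lesssim1+L,\quad 1+L(u+v)\le e^{C|v|}(1+L(u)).\tag{2}$$
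For the third bound, integrate $|\psi|\psi'\le A(1+L)|\psi|$. The fourth follows from the third.

Intervals are bounded half-open subsets of $\mathbb R$, and $\varrho J$ is the concentric dilate of $J$. Dyadic intervals are $2\pi2^{-j}[i,i+1)$ with $i,j\in\mathbb Z$. Put
$$[F]_J=\frac1{|J|}\int_J|F|\,d\mu,\qquad MF(x)=\sup_{J\ni x}[F]_J .$$
The covering lemma gives $|\{MF>\lambda\}|\lesssim\lambda^{-1}\|F\|_{L_1(\mu)}$, both on the line and per period.

Let $G^\Lambda$ consist of the points $x$ such that $\mu(J)\le\Lambda|J|$ and $\int_J\log^-w\le\Lambda|J|$ for all $J\ni x$. These sets exhaust almost all points as $\Lambda\to\infty$. Let
$$G=\{x\in G^\Lambda:\ M(L(f))(x)\le\beta^3\}.$$
On $G$ we have $M(h(f))\le\beta/4$, by (2) and Cauchy–Schwarz. If $J$ meets $G$, Chebyshev's inequality for $\log^-w$ and $|F|w$ gives
$$|F|\lesssim[F]_J\quad\text{on $J$, outside a set of length }|J|/10.\tag{3}$$

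Given $x\in G$ and $\ell>0$, let $J_\ell=[x-\ell,x+\ell)$, let $p$ be the Poisson kernel of the upper half-plane at $z_0=x+i\ell$, and put
$$d\omega=p(v)\,dv,\qquad\langle F\rangle=\int_{\mathbb R}|F|p\,d\mu .$$
Then $[F]_{J_\ell}\lesssim\langle F\rangle\lesssim MF(x)$ and $\int_{\mathbb R}\log^-w\,d\omega\lesssim1$.

Besides the Poisson–Jensen inequality for Hardy classes, we use two classical results.

- *Kolmogorov's inequalities* [8, Ch. III]. If $U$ is analytic with positive imaginary part in the upper half-plane, then $\omega\{|U|>\lambda|U(z_0)|\}\le C/\lambda$, and $|U|^{1/2}$ has a harmonic majorant whose value at $z_0$ is at most $C|U(z_0)|^{1/2}$. The boundary values of the Cauchy integral of a finite measure $\sigma$ exceed $\lambda$ in modulus on a set of length at most $C\|\sigma\|/\lambda$.
- *Levinson's log log theorem* [13, Ch. VII]. For fixed $c$, the functions analytic in a disc and bounded there by $e^{c/|\operatorname{Im}z|}$ are uniformly bounded on each smaller concentric disc.

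### Step 2. Fits that pay for changes

Call $(Q,g)$ an *admissible pair of order $m$* if $Q\in\mathcal T_m$, $g\perp\mathcal T_m$, and the residual $r=f-Q$ satisfies
$$|g-\psi(r)|\le\eta\mathbf 1_{\{|r|\le1\}}+K^2\eta^2(1+|\psi(r)|).\tag{4}$$
The pair $(P_m,\psi(f-P_m))$ is admissible. Every admissible pair satisfies
$$|g|\lesssim1+L(r),\qquad -Qg\ge\tfrac12L(r)-2L(f)-C\eta.\tag{5}$$
Indeed, $e_0=-Q\psi(r)+L(f)\ge L(r)$ by convexity, while (2) and (4) give $|Q||g-\psi(r)|\lesssim\eta(1+e_0+L(f))$.

For two admissible pairs $(Q,g)$ and $(Q',g')$, we always write
$$\Delta=Q'-Q,\qquad\gamma=g-g',\qquad D=h(r')-h(r),$$
$$e=\Delta\,(\psi(r)-\psi(r'))\ge0,\qquad\theta=1+L(r)+L(r').$$
Then
$$D^2\lesssim e,\qquad|\gamma|\lesssim\sqrt{e\theta}+\eta\theta,\qquad\Delta\gamma\ge\tfrac12e-CK^2\eta^2\theta.\tag{6}$$
The first two bounds follow from Assumption 2 and (4). For the third, we multiply the two terms of (4) by $|\Delta|$ and treat them separately.

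If $|r|\le1$ or $|r'|\le1$, then $e\ge\alpha|\Delta|\min(|\Delta|,1)$, so $2\eta|\Delta|\le e/4+C\eta^2$. Further,
$$|\Delta|\,(2+|\psi(r)|+|\psi(r')|)\lesssim e+\theta .$$
To see this, note that $|\Delta|\lesssim\theta$. For residuals of opposite signs, $|\Delta|(|\psi(r)|+|\psi(r')|)=e$. For equal signs and, say, $|r|\ge|r'|$, we have $|\Delta\psi(r')|\le L(r)$ and $|\Delta\psi(r)|=e+|\Delta\psi(r')|$. This proves (6).

Now define the increasing function
$$Z(u)=h(u)+K^2\eta\int_0^u(1+|\psi(v)|)\,dv .$$
Put $Q_0=0$. For $n\ge1$, let $Q_n$ minimize over $\mathcal T_n$ the continuous coercive functional
$$Q\mapsto\int L(f-Q)\,d\mu+\eta\int|Z(f-Q)-Z(f-Q_{n-1})|\,d\mu .$$
Write $r_n=f-Q_n$, $V_n=\sum_{j=1}^n|Z(r_j)-Z(r_{j-1})|$ and $V=\sup_nV_n$. Comparing $Q_n$ with $Q_{n-1}$ and summing gives
$$\int L(r_n)\,d\mu+\eta\int V_n\,d\mu\le\mathcal E.\tag{7}$$

Let $b_n$ be the right side of (4) with $r=r_n$. Perturbing $Q_n$ in the directions $\pm P$ shows that $|\int\psi(r_n)P\,d\mu|\le\int b_n|P|\,d\mu$ for $P\in\mathcal T_n$; the difference quotients are dominated by (2). By the Hahn–Banach theorem there is $g_n$ such that $(Q_n,g_n)$ is admissible of order $n$. For real $m\ge1$, the index $m$ will mean $\lfloor m\rfloor$.

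For $m\le n$,
$$|h(r_n)-h(r_m)|+K^2\eta|Q_n-Q_m|\le V_n-V_m.\tag{8}$$
Also $|r_n|+L(r_n)\le|f|+L(f)+V/(K^2\eta)$.

From now on, primes on these objects refer to level $k+1$. Their pairs also satisfy (4). On the set
$$X_k=\{x\in G:\ M(V+V')(x)\le\eta^{-2}\}$$
we therefore have, for all $n\ge1$,
$$MQ_n+MQ_n'+Mg_n+Mg_n'\lesssim\eta^{-3}.\tag{9}$$

### Step 3. Recording the changes on long intervals

For $n\ge1$, let $\delta(n)$ be the reciprocal of the largest power of $2$ dividing $n$. We define integer-valued functions $\tau_n\le n$, starting with $\tau_0=0$. Here $V_{\tau_n}$ means $x\mapsto V_{\tau_n(x)}(x)$.

An interval $J$ is *selected at time $n$* if
$$|J|\ge\delta(n)\quad\text{and}\quad[V_n-V_{\tau_{n-1}}]_J>\eta .$$
Let $U_n$ be the union of these intervals. Put $\tau_n=n$ on $U_n$ and $\tau_n=\tau_{n-1}$ elsewhere. Finally, let $R_n=h(r_{\tau_n})$.

**Lemma 1.** *For every $n$ and $J$ there is an integer $m\in[n-2/|J|,n]$, $m\ge0$, such that $\tau_n=\tau_m$ on $J$ and $[V_m-V_{\tau_n}]_J\le\eta$. In particular, $[R_n-h(r_m)]_J\le\eta$.*

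*Proof.* Take the largest $m\le n$ such that $m=0$, or $\delta(m)\le|J|$, or $U_m$ meets $J$. Only the bound on the average needs proof. It is trivial if $m=0$ or $J\subset U_m$. Otherwise put $W=V_m-V_{\tau_{m-1}}$, so that $V_m-V_{\tau_m}=W\mathbf 1_{U_m^c}$.

If $\delta(m)\le|J|$, then $[W]_J\le\eta$ because $J$ is not selected. If $J$ meets a selected interval $J'$, then $J\cup J'$ is long enough but is not selected. Hence $\int_{J\setminus J'}W\,d\mu\le\eta|J\cup J'|-\eta|J'|\le\eta|J|$. □

Perform the same construction at level $k+1$, and put
$$F_n=R_n'-R_n,\qquad c_n=(V_{\tau_n}-V_{\tau_{n-1}})+(V'_{\tau'_n}-V'_{\tau'_{n-1}}).$$
The function $c_n$ vanishes outside $U_n\cup U_n'$, and $[c_n]_J>\eta/2$ for each interval selected at time $n$ at either level. By (7) and (8),
$$|F_n-F_{n-1}|\le c_n,\qquad\sum_n\int c_n\,d\mu\lesssim\mathcal E/\eta.\tag{10}$$

### Step 4. Local estimates at equal orders

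For nonreal $z$ let
$$\mathcal C\gamma(z)=\frac12\int\cot\frac{v-z}2\,\gamma(v)\,d\mu(v).$$
This is the symmetric limit of $\int_{\mathbb R}\gamma\,d\mu/(v-z)$. If $\gamma\perp\mathcal T_m$, then
$$\Delta\,\mathcal C\gamma=\mathcal C(\Delta\gamma)\quad(\Delta\in\mathcal T_m),\qquad q(z)\,\mathcal C\gamma(z)=\int_{\mathbb R}\frac{q\gamma\,d\mu}{v-z},\tag{11}$$
where $q$ is any entire function of exponential type at most $m$ that is $O(1/|v|)$ on $\mathbb R$. Indeed, $(\Delta(v)-\Delta(z))\cot\frac{v-z}2$ is a trigonometric polynomial in $v$ of degree at most $m$. By the Paley–Wiener theorem, so is the symmetric periodization of $(q(v)-q(z))/(v-z)$.

Let $x\in G$, $m\ell\ge1$, $|z-x|\le\ell$ and $y=|\operatorname{Im}z|>0$. For $\gamma\perp\mathcal T_m$ and $\Delta\in\mathcal T_n$,
$$|\mathcal C\gamma(z)|\lesssim e^{-my}\,\frac\ell y\,\langle\gamma\rangle,\qquad|\Delta(z)|\lesssim e^{ny+C\ell/y}\langle\Delta\rangle.\tag{12}$$
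By symmetry it suffices to take $\operatorname{Im}z>0$. The first bound is (11) with
$$q(v)=e^{-i(m-1/\ell)(v-z)}\,\frac{\sin((v-z)/\ell)}{(v-z)/\ell}.$$
For the second, apply Poisson–Jensen to $e^{inz}\Delta(z)$, write $\log|\Delta|\le\log(|\Delta|w)+\log^-w$, and use concavity of the logarithm. The Poisson kernel at $z$ is $\lesssim(\ell/y)p$.

**Lemma 2.** *Let $x\in G$, $m\ell\ge1$, $\Delta\in\mathcal T_m$ and $\gamma\perp\mathcal T_m$.*

*(a) If $|\Delta|\le a$ on half of $J_\ell$, then $\langle\Delta\gamma\rangle\lesssim a\langle\gamma\rangle+\langle(\Delta\gamma)_-\rangle$.*

*(b) Let $\Delta_0\in\mathcal T_{m-K/(2\ell)}$ and $\langle\Delta\rangle+\langle\Delta_0\rangle\lesssim\eta^{-3}$. If $\langle(\Delta-\Delta_0)\mathbf 1_{E^c}\rangle\le a$ for a Borel set $E$ and some $a\ge\eta$, then*
$$\Big|\int_{\mathbb R}\Delta\gamma\,p\,d\mu\Big|\lesssim a\,\eta^{-4\omega(E)}\langle\gamma\rangle .$$

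*(c) If an admissible pair of order $m$ has $[h(r)]_{J_\ell}\le3\beta$, then $\langle L(r)\rangle\lesssim\beta$.*

*Proof.* (a) Put $\sigma=\Delta\gamma$; we may assume $\langle\sigma_+\rangle>0$. The function $U=\mathcal C\sigma_+-\operatorname{Re}\mathcal C\sigma_-(z_0)$ has positive imaginary part, and $|U(z_0)|\ge\pi\langle\sigma_+\rangle$. Apply Kolmogorov's inequality to $-1/U$, and to $\mathcal CF-\operatorname{Re}\mathcal CF(z_0)$ for $F=\sigma_-,\gamma_+,\gamma_-$. Together with (12), this shows that outside a set of $\omega$-measure $1/10$,
$$|U|\gtrsim\langle\sigma_+\rangle,\qquad|\mathcal C\sigma-U|\lesssim\langle\sigma_-\rangle,\qquad|\mathcal C\gamma|\lesssim\langle\gamma\rangle .$$
Half of $J_\ell$ has $\omega$-measure at least $1/(2\pi)$. So there is a point where these bounds and $|\Delta|\le a$ all hold. Use $\mathcal C\sigma=\Delta\,\mathcal C\gamma$ there.

(b) Split the Poisson–Jensen integral for $\Delta-\Delta_0$ over $E^c$ and $E$, use concavity on each part, and apply (12) to $\Delta_0$. This gives
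$$e^{-m\ell}|\Delta(z_0)|\lesssim a^{1-\omega(E)}\eta^{-3\omega(E)}+e^{-K/2}\eta^{-3}\lesssim a\,\eta^{-4\omega(E)} .$$
The integral in question equals $\pi^{-1}\operatorname{Im}(\Delta\,\mathcal C\gamma)(z_0)$, so (12) concludes.

(c) By (3), applied to $h(r)$ and $h(f)$, we have $|Q|\lesssim\beta$ on half of $J_\ell$. Part (a) with $\Delta=-Q$ and $\gamma=g$, together with (5), gives $\langle L(r)\rangle\lesssim\beta(1+\langle L(r)\rangle)$. Since $\beta$ is small, the claim follows. □

### Step 5. A local estimate at neighbouring orders

**Lemma 3.** *Let $x\in G$, $\Delta\in\mathcal T_n$ and $\gamma\perp\mathcal T_m$, where $m\ell\ge1$ and $(n-m)K^{3/4}\ell\le1$. Suppose that $M\Delta(x)+M\gamma(x)\lesssim\eta^{-3}$. Let $\lambda\ge\eta$, and suppose that for all $\rho\in[\ell,K^{3/4}\ell]$:*

*(i) $|\Delta|\lesssim\lambda$ on half of $J_\rho$;*

*(ii) $[(\Delta\gamma)_-]_{J_\rho}\lesssim\lambda^2$;*

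*(iii) $[\gamma]_{J_\rho}^2\lesssim[\Delta\gamma]_{J_\rho}+\lambda^2$.*

*Then $[\Delta\gamma]_{J_\ell}\lesssim\lambda^2$.*

It is essential that the resulting constant does not depend on $\zeta$.

*Proof.* Let $H=\Delta\,\mathcal C\gamma$ and $d\sigma=\Delta\gamma\,d\mu$. Then $H(\bar z)=\overline{H(z)}$, and $H-\int_Jd\sigma(v)/(v-z)$ extends analytically across the interior of any interval $J$. By (12), for a suitable $C_1\lesssim1$ and all $\rho$ in the given range,
$$S(\rho):=\sup_{|z-x|<\rho}|H(z)|\,e^{-C_1\rho/|\operatorname{Im}z|}\lesssim\eta^{-6}.$$

We first prove two facts about any pair $(H,\sigma)$ with these two structural properties. Normalize $x=0$, and suppose $\sigma_-(-4,4)\le s$. The first fact is
$$|\sigma|([-2,2])\lesssim S(4)+s.\tag{13}$$
Integrate $\chi H$, with $\chi(z)=\exp(-(9-z^2)^{-2})$, around the rhombus with vertices $\pm3,\pm i$. Near $\pm3$ we have $|\chi(z)|\le\exp(-c|z\mp3|^{-2})$ in the rhombus. The integral is therefore $\lesssim S(4)$, and its modulus is $2\pi|\int_{-3}^3\chi\,d\sigma|$. This proves (13).

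The second fact is that, if also $|H(v+i0)|\le s$ on a subset of $(-1,1)$ of length $1/2$, then for every $\epsilon>0$
$$S(1)\le\epsilon S(4)+C_\epsilon s.\tag{14}$$
Otherwise there are examples with $S_j(1)>\epsilon S_j(4)+js_j$ and $\max(S_j(4),s_j)=1$. By (13) and Levinson's theorem, the analytic functions
$$E_j=H_j-\int_{[-2,2]}\frac{d\sigma_j(v)}{v-z}$$
are uniformly bounded on $|z|\le3/2$. Hence $S_j(1)\lesssim1$. It follows that $s_j\to0$, and that $S_j(1)>\epsilon$ eventually.

By Kolmogorov's inequality, the $H_j$ are bounded in the Hardy class $H^{1/2}$ of the upper half-disc of radius $3/2$. Their boundary values are at most $s_j$ on sets whose harmonic measure is bounded below. Poisson–Jensen shows that $H_j\to0$ in this half-disc, and by symmetry in the lower one.

Pass to a subsequence along which $E_j$ converges and $\sigma_j$ converges weakly on $[-2,2]$. The Cauchy integral of the limit measure extends analytically across $(-3/2,3/2)$, so that measure vanishes there. Since the negative parts tend to zero, $|\sigma_j|([-1.4,1.4])\to0$. Subtract from $H_j$ the Cauchy integral over $[-1.4,1.4]$. The differences are analytic and uniformly bounded on $|z|<1.3$, and tend to zero off the axis. By Vitali's theorem they tend to zero uniformly on $|z|\le1$. Thus $S_j(1)\to0$, a contradiction.

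We now apply rescaled versions of (13) and (14). Let $\Phi$ be the Fourier transform of a smooth even probability density supported in $[-1,1]$. Then $\Phi\ge1/2$ on $[-1,1]$. Use (11) with $q(v)=\Phi((v-x)/\rho)$, and Kolmogorov's inequality. Outside a quarter of $J_\rho$,
$$|\mathcal C\gamma|\lesssim\sum_{j\ge0}\kappa_j[\gamma]_{J_{2^j\rho}},$$
where $\kappa_j>0$ is a fixed sequence that decreases faster than every exponential.

Put $N=\lfloor\frac18\log_2K\rfloor$ and $S_i=S(2^i\ell)$, and take $\rho=2^i\ell$ with $0\le i\le4N$. The terms with $j\ge N$ sum to at most $\eta$, since $k$ is large. For $j<N$, (ii), (iii) and (13) give $[\gamma]_{J_{2^j\rho}}\lesssim\lambda+S_{i+j+1}^{1/2}$. By (i) and (ii), we may apply (14) with
$$s=C\lambda^2+C\lambda\sum_{j<N}\kappa_jS_{i+j+1}^{1/2}.$$
Young's inequality then yields, for every $\epsilon>0$ and a new $C_\epsilon$,
$$S_i\le C_\epsilon\lambda^2+\epsilon\sum_{j=1}^N\kappa_{j-1}S_{i+j}\qquad(0\le i\le4N).$$

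Given $\nu>0$, choose $\epsilon$ so that $\epsilon\sum_{j\ge1}\kappa_{j-1}2^{\nu j}\le1/2$. For any $i_0\le4N$, downward induction gives
$$S_i\le2C_\epsilon\lambda^2+2^{\nu(i-i_0)}\max_{j\le i_0+N}S_j\qquad(i\le i_0).$$
First take $i_0=4N$ and $\nu=32/\zeta$. This gives $S_i\le C(\zeta)\lambda^2$ for $i\le2N$. Next take $i_0=N$ and $\nu=1$. This gives $S_1\le C\lambda^2+2^{1-N}C(\zeta)\lambda^2\lesssim\lambda^2$ for large $k$. Now (13) proves the lemma. □

### Step 6. An exponent larger than two

Let $Y\subset X_k$ be a set with the property
$$[R_n]_J\le\beta\quad\text{whenever $J$ meets $Y$ and }n|J|\ge2.\tag{15}$$
Put
$$a_n(J)=\sup_{1\le\varrho\le K}[F_n]_{\varrho J},\qquad\lambda_0=K^4\eta .$$
Given $n$ and a dyadic interval $I$, call a dyadic $J\subset I$ *eligible* if it meets $Y$ and $n|J|\ge1$. Let $E_\lambda(I,n)$ be the union of the eligible $J$ with $a_n(J)>\lambda$.

**Lemma 4.** *There is $\xi\in(0,1]$, depending only on $\alpha,A,\Lambda$, such that $a_n(I)\le\lambda_0$ implies*
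$$|E_\lambda(I,n)|\lesssim(\lambda_0/\lambda)^{2+\xi}\,|I|\qquad(\lambda_0\le\lambda\le1/K).$$

*Proof.* Let $J$ be a maximal eligible interval with $a_n(J)>\lambda$. Then $J\ne I$, and its parent $\hat J$ has $a_n(\hat J)\le\lambda$. Choose $x\in J\cap Y$ and put $\ell=3|J|$.

Apply Lemma 1 to $K\hat J$ at both levels. It gives $m,m'\in[n-1/(K|J|),n]$ such that the pairs $(Q_m,g_m)$ and $(Q'_{m'},g'_{m'})$ satisfy
$$\int_{K\hat J}\big(|R_n-h(r)|+|F_n-D|\big)\,d\mu\lesssim K\eta|J|.\tag{16}$$

For $\ell\le\rho\le K^{3/4}\ell$, (15) and (16) give $[D]_{J_\rho}\lesssim\lambda$, and show that $[h(r)]_{J_\rho}$ and $[h(r')]_{J_\rho}$ are at most $3\beta$. By (3), on half of $J_\rho$ both residuals lie in $(-1,1)$ and $|\Delta|=|D|\lesssim\lambda$. Lemma 2(c) at scale $\rho$ gives $[\theta]_{J_\rho}\lesssim1$. Hence (6) gives conditions (ii) and (iii) of Lemma 3. In view of (9), that lemma applies with orthogonality up to order $\min(m,m')$. Using (6) once more,
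$$\int_{3J}D^2\,d\mu\lesssim\lambda^2|J|.\tag{17}$$

Suppose that $J'\subset J$ is eligible and $[F_n]_{\varrho J'}>2^j\lambda$, with $j\ge2$ and $1\le\varrho\le K$. If $\varrho|J'|\ge|J|$, then $\varrho J'\subset\varrho'\hat J$ with $\varrho'=1+(\varrho-1)|J'|/|\hat J|\le K$. The latter interval is at most three times as long, which contradicts $a_n(\hat J)\le\lambda$. So $\varrho J'\subset3J$. Since $\mu(\varrho J')\le\Lambda|\varrho J'|$, the function
$$\big(|F_n-D|+|D|\mathbf 1_{\{|D|>2^{j-1}\lambda/\Lambda\}}\big)\mathbf 1_{3J}$$
has average greater than $2^{j-1}\lambda$ on $\varrho J'$. The maximal inequality, (16) and (17) now give, whenever $2^N\le K$,
$$\sum_{j=2}^{N+1}4^j|E_{2^j\lambda}\cap J|\lesssim\frac{2^NK\eta}\lambda|J|+\frac1{\lambda^2}\int_{3J}D^2\,d\mu\lesssim|J| .$$

Sum over the maximal $J$. With $\varphi(\lambda)=\lambda^2|E_\lambda|$ we obtain $\sum_{j=2}^{N+1}\varphi(2^j\lambda)\le C_2\varphi(\lambda)$, where $C_2$ does not depend on $N$. Fix an integer $N\ge2C_2$. For some $j\in[2,N+1]$ we then have $\varphi(2^j\lambda)\le\varphi(\lambda)/2$. Iterating from $\lambda_0$, and using that $E_\lambda$ decreases in $\lambda$, proves the lemma with $\xi=1/(N+1)$. □

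### Step 7. Periods without changes

Call the integer $j\ge1$ *active at $x$* if $Mc_j(x)>\eta K^{-3}$.

**Lemma 5.** *Let $x\in X_k$. Let $1\le s<t$ be integers such that no time in $(s,t)$ is active at $x$, and put $d=t-s$. Let $I\ni x$ be dyadic with $|I|\ge1/d$, and with $|I|<2/d$ unless $d=1$. Then $a_n(I)\le\lambda_0$ for $s\le n<t$. Moreover, at most one $c_j$ with $s<j<t$ is nonzero somewhere on $K^2I$.*

*Proof.* Put $B=K^2I$ and $\ell=K|I|$. Suppose $B$ meets an interval $J$ selected at a time $j\in(s,t)$, at either level. Since $j$ is inactive,
$$\eta|J|/2\le\eta K^{-3}(|B|+|J|).$$
Thus $\delta(j)\le|J|\le4|I|/K<1/d$. At most one $j\in(s,t)$ is divisible by a power of $2$ greater than $d$. This proves the last assertion, and shows that $\sum_{s<j<t}[c_j]_B\le\eta$.

Put $m=s+d/2$, and apply Lemma 1 to $B$ at time $t-1$, at both levels. The resulting integers are at least $t-1-d/4$. They equal $t-1$ if $d<4$, so in every case they are at least $\lfloor m\rfloor$. Call them $m_1$ and $m_1'$, and put
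$$W=(V_{m_1}-V_{\tau_s})+(V'_{m_1'}-V'_{\tau_s'}).$$
Then $[W]_B\lesssim\eta$, so $\langle W\mathbf 1_B\rangle\lesssim K\eta$. By (8), on $B$ and at both levels,
$$|h(r_m)-h(r_s)|\le W,\quad|Q_m-Q_s|\lesssim\frac W{K^2\eta},\quad|R_n-h(r_m)|\le W\quad(s\le n<t).\tag{18}$$

We use Lemma 2(b) twice; its size hypothesis holds by (9).

First take $\Delta=Q_m$, $\Delta_0=Q_s$, $\gamma=g_m$, $E=B^c$ and $a=C/K$. Since $\omega(B^c)\lesssim1/K$, the factor $\eta^{-4\omega(E)}$ is at most $2$. By (5),
$$\langle L(r_m)\rangle\lesssim\beta+K^{-1}(1+\langle L(r_m)\rangle).$$
So $\langle L(r_m)\rangle\lesssim\beta$, and likewise at level $k+1$.

Now let $E$ be the union of $B^c$ and the set where one of $|r_m|,|r_s|,|r'_m|,|r'_s|$ exceeds $1$. The bound just proved and (18) give $\langle\mathbf 1_E\rangle\lesssim\beta$. Therefore
$$\omega(E)\le\omega\{w<\sqrt\beta\}+\beta^{-1/2}\langle\mathbf 1_E\rangle\lesssim\frac1{\log(1/\beta)} .$$
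We take $\beta$ so small that $4\omega(E)\le\zeta$.

Apply Lemma 2(b) with $\Delta=Q'_m-Q_m$, $\Delta_0=Q'_s-Q_s$ and $\gamma=g_m-g'_m$. Outside $E$ we have $|\Delta-\Delta_0|\le2W$, so we may take $a=CK\eta$. Since $\langle\theta\rangle\lesssim1$, (6) gives
$$\langle e\rangle\lesssim K^2\eta\,(\langle e\rangle^{1/2}+\eta)+K^2\eta^2 .$$
Hence $\langle D\rangle\lesssim\langle e\rangle^{1/2}\lesssim K^2\eta$. By (18), $\langle F_n\mathbf 1_B\rangle\lesssim K^2\eta$. As $p\gtrsim1/(K|I|)$ on $KI$, we conclude that $a_n(I)\le CK^3\eta\le\lambda_0$. □

### Step 8. Summation

Fix $\zeta=\xi/20$, and let $Y\subset X_k$ satisfy (15). Put $\Omega_j=\{Mc_j>\eta K^{-3}/4\}$. By (10), per period,
$$\sum_j|\Omega_j|\lesssim K^3\eta^{-2}\mathcal E .$$
For each $j\ge1$ and $j'\in\{j-1,j\}$, consider the maximal dyadic intervals $I\subset\Omega_j$ with $|I|<2$ and $a_{j'}(I)\le\lambda_0$. Let $N_k$ be the union of all the corresponding sets $E_{1/K}(I,j')$. By Lemma 4,
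$$|N_k|\lesssim K^3\eta^{-2}(K^5\eta)^{2+\xi}\,\mathcal E\le K^{-2}\mathcal E.\tag{19}$$

We claim that
$$[F_n]_J\le12/K\quad\text{whenever }x\in J\cap(Y\setminus N_k)\text{ and }n|J|\ge2.\tag{20}$$
Choose a dyadic $J_0\ni x$ with $|J|\le|J_0|<2|J|$. Since $J\subset3J_0$, it suffices to show $a_n(J_0)\le2/K$. Let $s$ be the last time $\le n$ that is active at $x$, or $0$ if there is none. Let $t$ be the first active time after $n$, or $\infty$.

*Case 1: $t-s\ge1/|J_0|$.* Choose a window $[s_1,t_1)\subset[s,t)$ with integer endpoints and length $\lceil1/|J_0|\rceil$ that contains $n$. Then $s_1>n-1/|J_0|\ge n/2$. Lemma 5 with $I=J_0$ gives $a_n(J_0)\le\lambda_0\le1/K$.

*Case 2: $d=t-s<1/|J_0|$.* Now $s>n/2$, and both $s$ and $t$ are active. Let $I\supset J_0$ be dyadic with $1/d\le|I|<2/d$. One of $s,t$, call it $j$, has $\delta(j)\ge1/d$.

Since $j$ is active, some $J_1\ni x$ has $[c_j]_{J_1}>\eta K^{-3}$. This interval meets an interval $J_2$ selected at time $j$, and $|J_2|\ge1/d$. The interval $I\cup J_1\cup J_2$ has length at most $4\max(|J_1|,|J_2|)$. Hence $I\subset\Omega_j$.

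Put $j'=s$ if $j=s$, and $j'=t-1$ otherwise. Lemma 5 gives $a_{j'}(I)\le\lambda_0$, so $I$ lies in one of the maximal intervals used to define $N_k$. The interval $J_0$ is eligible there, because $j'|J_0|\ge1$. As $x\notin N_k$, we have $a_{j'}(J_0)\le1/K$. By (10) and the last assertion of Lemma 5, $|F_n-F_{j'}|$ is bounded on $KJ_0$ by at most one $c_i$, with $i$ inactive at $x$. So $a_n(J_0)\le1/K+\eta$, and (20) is proved.

We now display the level as a superscript, write $K_k=2^{\zeta k}$, and require $\sum_{k\ge k_0}12/K_k\le\beta/2$. Define
$$G_{k_0}=\{x\in G:\ MV^{k_0}(x)\le\beta/4\},\qquad G_{k+1}=(G_k\cap X_k)\setminus N_k,$$
where $N_k$ is formed with $Y=G_k\cap X_k$. Since $|R_n^{k_0}|\le|h(f)|+V^{k_0}$, property (15) holds on $G_{k_0}$ with $\beta/2$ in place of $\beta$. By (20) and induction, it holds at every level. Put $G_\infty=\bigcap_kG_k$. The maximal inequality, (7) and (19) give
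$$|G^\Lambda\setminus G_\infty|\le C(\beta)\,\mathcal E,\tag{21}$$
where $C(\beta)$ does not depend on $f$.

Fix $n$, and apply (6) to the pairs belonging to $Q_n^k$ and $P_n$. Here $\int\Delta\gamma\,d\mu=0$, and $\int\theta\,d\mu$ is bounded in $k$ by (7). So $h(r_n^k)\to h(f-P_n)$ in $L_2(\mu)$. Lemma 1, applied to a full period, then shows that $R_n^k\to h(f-P_n)$ in $L_1(\mu)$.

Consequently, for $x\in G_\infty$ and $\ell=1/n$, we have $[h(f-P_n)]_{J_\ell}\le\beta$. Lemma 2(c) and (2) give $\langle P_n\rangle\lesssim\sqrt\beta$. By (12) and Levinson's theorem, $|P_n(x)|\lesssim\sqrt\beta$. At almost every point of $G$ we also have $w\ge e^{-\Lambda}$ and $L(f)w\le\beta^3$. Thus
$$\sup_{n\ge1}|P_n-f|\lesssim\sqrt\beta\quad\text{almost everywhere on }G_\infty.\tag{22}$$

Finally, $\int L(f-q)\,d\mu$ can be made arbitrarily small with a trigonometric polynomial $q$. To see this, truncate $f$, approximate the truncation $\mu$-almost everywhere by uniformly bounded polynomials, and use (2) and dominated convergence. For $n\ge\deg q$, the polynomial $P_n-q$ is a fit of $f-q$. Applying (21) and (22) to $f-q$ shows that $\limsup_n|P_n-f|\lesssim\sqrt\beta$ almost everywhere on $G^\Lambda$. Let $\beta\to0$, and then $\Lambda\to\infty$. □

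**Remark 1.** *Proposition 1 also holds for algebraic polynomials on $[-1,1]$, under Assumptions 2 and 3, if the density $v$ of the absolutely continuous part of the node distribution satisfies $\int_{-1}^1(1-y^2)^{-1/2}\log v(y)\,dy>-\infty$. Substitute $y=\cos x$. The resulting even measure satisfies Assumption 1. By convexity, a polynomial that is optimal among the even ones is optimal in all of $\mathcal T_n$.*

We turn to two consequences. Let $\widehat P_{n,T}$ minimize $\sum_{t=1}^T\mathcal L(y_t-P(x_t))$ over $\mathcal T_n$.

**Proposition 2.** *(a) Let the nodes be iid with law $\mu$, independent of the iid noise. Let Assumptions 1 through 3 hold with $L$ given by (1). Then there are integers $T_n$, depending on the model, such that with probability one $\widehat P_{n,T}\to f$ almost everywhere as $n\to\infty$ with $T\ge T_n$.*

*(b) Let $w$ be a probability density on the circle such that $\log w$ and $w\log w$ are integrable. Let $w_n$ be the density of maximal entropy that has the same Fourier coefficients as $w$ up to order $n$. Then $w_n\to w$ almost everywhere.*

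**Proof.** (a) The minimal cost tends to zero. So for large $n$, every fit has $|f-P_n|<u_0$ on a set of positive length. Any other fit agrees with it almost everywhere on that set, by strict convexity near $0$. Hence the fit is unique.

For such a fixed $n$, the strong law and convexity [16, Theorem 10.8] give locally uniform convergence of the empirical mean loss. It follows that $\|\widehat P_{n,T}-P_n\|_\infty\to0$ almost surely. Choose $T_n$ so that $\sup_{T\ge T_n}\|\widehat P_{n,T}-P_n\|_\infty>1/n$ has probability at most $2^{-n}$. The Borel–Cantelli lemma and Proposition 1 conclude.

(b) Take $d\mu=w\,dx$, $f=\log w$ and the LINEX loss $L(u)=e^{-u}+u-1$. Assumptions 1 through 3 hold. The first-order condition says that $e^{P_n}$ and $w$ have the same Fourier coefficients up to order $n$. By Gibbs' inequality $w_n=e^{P_n}$, and Proposition 1 applies. □

**Remark 2.** *Part (a) gives no explicit growth rate. We do not claim pointwise consistency under the sole condition $n/T\to0$ used in [12].*

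## 4 Concluding remarks

For Szegő node distributions and costs satisfying Assumption 2, polynomial fitting under the relevant loss recovers every function of finite mean cost at almost every point. The cost may be linear on one side and exponential on the other. Gaussian noise supplies the required curvature even when the original loss has none.

Curvature at the minimum enters through (6). The proof therefore does not cover costs with a kink or a degenerate minimum, such as the lin-lin loss without noise.

## References

[1] V.M. Badkov, *Convergence in the mean and almost everywhere of Fourier series in polynomials orthogonal on an interval*, Mathematics of the USSR-Sbornik 24 (1974), 223-256.

[2] R. Bessonov and S. Denisov, *Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials*, arXiv:1911.11280.

[3] J.M. Borwein and A.S. Lewis, *Convergence of best entropy estimates*, SIAM Journal on Optimization 1 (1991), 191-205.

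[4] L.A. Caffarelli and I. Peral, *On $W^{1,p}$ estimates for elliptic equations in divergence form*, Communications on Pure and Applied Mathematics 51 (1998), 1-21.

[5] L. Carleson, *On convergence and growth of partial sums of Fourier series*, Acta Mathematica 116 (1966), 135-157.

[6] S.A. Denisov, *Pointwise behavior of SU(1,1) nonlinear Fourier transform*, arXiv:2605.25108.

[7] A. Fragkos and B. Krause, *A real-variable proof of the weak-type Carleson theorem*, arXiv:2612.43917.

[8] J.B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[9] F.W. Gehring, *The $L^p$-integrability of the partial derivatives of a quasiconformal mapping*, Acta Mathematica 130 (1973), 265-277.

[10] C.W.J. Granger, *Prediction with a generalized cost of error function*, Operational Research Quarterly 20 (1969).

[11] J.J. Guadalupe, M. Pérez, F.J. Ruiz and J.L. Varona, *Two notes on convergence and divergence a.e. of Fourier series with respect to some orthogonal systems*, Proceedings of the American Mathematical Society 116 (1992).

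[12] H.-D. Heike and M. Demetrescu, *Approximating unknown functions when fitting errors involve costs*, Proceedings of the 4th International Colloquium "Mathematics in Engineering and Numerical Physics", Bucharest, 2006, 68-72.

[13] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[14] M. Lacey and C. Thiele, *A proof of boundedness of the Carleson operator*, Mathematical Research Letters 7 (2000), 361-370.

[15] A. Mielke and T. Roubíček, *Rate-Independent Systems*, Springer, 2015.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] A.A. Weiss, *Estimating time series models using the relevant cost function*, Journal of Applied Econometrics 11 (1996), 539-560.
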